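\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\setlist{nosep,leftmargin=1.8em}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\pure}{\mathrm{pure}}

\title{\bfseries Marginally Correct Tool Sharing Can Program\\
Group-Normalized Policy Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reusing one stochastic tool draw across a rollout group is known to reverse a
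group-normalized update on a constructed two-action task. We determine how far
this effect can go when the task is given in advance. Take any finite task
whose reward distributions have a common absolutely continuous part of mass
$\lambda>1/2$, and any group size. With every rollout's reward distribution
exactly unchanged, a shared draw can make the expected advantages a positive
multiple of any symmetric zero-sum function of the sampled trajectories. No
other functions can occur. Sharing can therefore substitute an arbitrary hidden
reward, at any fraction below $2\lambda-1$ of its full strength, or generate
cyclic and Turing-complete learning dynamics. The constants $1/2$ and
$2\lambda-1$ are optimal. We also determine two ways to exclude such behavior.
An advantage rule is unaffected by sharing if and only if it is a function of
the rollout's own reward plus a leave-one-out baseline. For the normalized
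rule, correctness of the joint law of every $k$ rewards leaves a worst-case
error of $e^{-\Theta(k)}$, uniformly in group size and without moment
assumptions. The executions are adversarial constructions, and we make no claim
about how often they arise in deployed systems.
\end{abstract}

\section{Introduction}
A training environment is usually validated one rollout at a time. One submits
a trajectory and checks the distribution of the reward that comes back. A
group-relative learner such as GRPO \cite{deepseekmath} consumes several
rewards at once, so it also responds to their dependence. Tool caches
\cite{tvcache} and paired rollouts \cite{sakib} alter that dependence and can
leave every single-rollout check intact.

Gupta showed that the difference is real \cite{gupta}. With one constant action
and one random action, sharing the random result replaces a comparison of means
by a comparison of win probabilities. This leaves open whether the distortion
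is tied to special payoffs, and whether the learner still optimizes something
related to the task. We ask the general question: \emph{once all reward
marginals are fixed, what do they determine about group-normalized training?}

For sufficiently noisy tasks they determine nothing about its direction.
Normalized advantages treat rollouts symmetrically and sum to zero. Up to a
positive scale, we show that these are the only constraints that survive
sharing. The shared draw need not see the policy, and each reward is computed
without seeing the other rollouts. Two tools that are indistinguishable in
every uncached experiment can thus train unrelated policies when cached.

The mechanism uses the part of the reward distribution that all trajectories
have in common. On that part, the group receives a common random offset plus a
very small copy of another task's rewards. The offset hides the copy from each
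marginal. Normalization then removes the offset and restores the copy to full
size. When the common part has more than half the mass, it can also cancel
everything else. Our contributions are:
\begin{enumerate}
\item An exact description, up to scale, of the updates attainable with
prescribed marginals, together with the optimal overlap threshold and the
optimal strength of reward substitution (Theorem~\ref{thm:main} and
Proposition~\ref{prop:sharp}).
\item Consequences for entire training runs, and a characterization of all
advantage rules that are unaffected by sharing
(Corollaries~\ref{cor:dynamics} and~\ref{cor:sampled} and
Proposition~\ref{prop:immune}).
\item The order of joint correctness that certifies an arbitrary execution
layer: $\Theta(\log(1/\delta))$ rollouts at a time for error $\delta$, however
large the group (Theorem~\ref{thm:audit}).
\end{enumerate}

\section{Related work and scope}
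\paragraph{Shared execution.}
The closest result is Gupta's two-action identity \cite{gupta}, in which the
attainable updates are the multiples of a single function. Sakib analyzes
gradient variance under paired noise and notes that pairing can change the mean
of the normalized update \cite{sakib}. Both papers show that centering alone
preserves the mean; see also Li et al.\ \cite{li}. That is the easy direction of
Proposition~\ref{prop:immune}, to which we add the converse.

\paragraph{Normalization and games.}
The bias of standard-deviation scaling \cite{drgrpo}, its erasure of penalty
size \cite{che}, and its amplification of small reward differences \cite{yu}
are known, and our construction relies on the last of these. Vojnovic and Yun
study GRPO through expected normalized advantages \cite{vojnovic}. Davis and
Recht identify its objective for binary rewards \cite{davisrecht}. Gao et al.\
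show that explicitly group-dependent rewards make GRPO play a zero-sum game
\cite{gao}. Here an arbitrary such game arises from rewards whose conditional
laws are fixed and do not depend on the group. Recent attacks steer GRPO by
corrupting reference answers \cite{manip} or selecting rollouts \cite{select}.
We change neither the reward marginals nor the sampling of trajectories.

\paragraph{Aggregation and limited independence.}
Theorem~\ref{thm:main} is modeled on the Sonnenschein--Mantel--Debreu theorem,
in which aggregate demand retains only its accounting identities \cite{debreu}.
For $G=2$, its spanning step is a weighted form of classical results on
majority relations and nontransitive comparisons \cite{mcgarvey,moonmoser}.
Proposition~\ref{prop:immune} has a pairwise relative in regret theory
\cite{regret}. Turing completeness is imported from Andrade et al.\ \cite{afp}.
Theorem~\ref{thm:audit} is a bounded-independence result. For halfspaces, the
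error under $k$-wise independence decays only polynomially in $k$
\cite{halfspaces}; for the self-normalized vector we obtain exponential decay.
Its proof uses the inclusion--exclusion argument of Even et al.\ \cite{eglnv}
and the factorial-moment bound of Schmidt et al.\ \cite{sss}.

\section{Model and estimators}
A \emph{task} consists of a finite set $\T$ of trajectories and a reward law
$P_\tau$ on $\R$ for each $\tau\in\T$. A trajectory may contain many actions
and tool observations. A group consists of $G\geq2$ independent trajectories
$\tau_1,\dots,\tau_G$ with positive probabilities $p_\tau(\theta)$, smooth in
the policy parameter $\theta$. Only the final call, which returns the reward,
will be shared. If $f_\tau$ is the density of the absolutely continuous part
of $P_\tau$, the \emph{overlap} of the task is
\begin{equation}
\lambda=\int f(x)\,dx,\qquad f=\min_{\tau\in\T}f_\tau .
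\label{eq:overlap}
\end{equation}
For example, deterministic scores in $[0,1]$ plus Gaussian noise of standard
deviation $\sigma$ have $\lambda\geq2\Phi(-1/(2\sigma))$, which exceeds $1/2$
for $\sigma\geq0.75$. Equally scored trajectories with identical absolutely
continuous noise have $\lambda=1$, however small the noise.

\paragraph{Execution laws.}
\emph{Independent execution} draws $r_i\sim P_{\tau_i}$ independently. A
\emph{shared execution} draws a fresh seed $\omega$ for each group,
independently of the trajectories. Given the seed and the trajectories, the
rewards are independent with laws $M_{\tau_i}(\omega)$. The execution is
\emph{marginally correct} if
\begin{equation}
\E_\omega M_\tau(\omega)=P_\tau\qquad\text{for all }\tau\in\T.
\label{eq:marginal}
\end{equation}
Then $\mathcal L(r_i\mid\tau_1,\dots,\tau_G)=P_{\tau_i}$, and giving each
rollout its own seed recovers independent execution.

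We use two kinds of shared execution. In a \emph{pure} execution every
$M_\tau(\omega)$ is a point mass. One tool result is cached, and it determines
the reward of every trajectory, as in \cite{gupta}. In a \emph{finite}
execution the seed takes finitely many values. A layer that knows $P$ can
implement it on top of any honest tool, returning only genuine results. It
repeats the call and accepts a result $x$ with probability
$\Pr(\omega)\,(dM_\tau(\omega)/dP_\tau)(x)$, which is at most one by
\eqref{eq:marginal}.

\paragraph{Updates and games.}
Let $\bar r$ and $s_r$ be the group mean and population standard deviation. Put
\begin{equation}
A_i(r)=\frac{r_i-\bar r}{s_r},\qquad
U=\frac1G\sum_{i=1}^GA_i(r)\nabla_\theta\log p_{\tau_i}(\theta),
\end{equation}
with $A(r)=0$ for constant $r$. The map $A$ is odd and is invariant under
$r\mapsto ar+b\one$ for $a>0$. At nonconstant $r$ it is continuous and has
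Euclidean norm $\sqrt G$. Its coordinates sum to zero and satisfy
$|A_i|\leq\sqrt{G-1}$.

The \emph{game} of an execution is
\begin{equation}
u_i(\tau_1,\dots,\tau_G)=\E[A_i(r)\mid\tau_1,\dots,\tau_G].
\end{equation}
For a shared execution it belongs to the finite-dimensional space $\Z$ of
\emph{symmetric zero-sum games}. These are the maps $u:\T^G\to\R^G$ that
commute with permutations of the rollouts and satisfy $\sum_iu_i=0$. The game
determines the expected update under every parameterization:
\begin{equation}
\E[U]=\sum_{\tau}\E[u_1(\tau,\tau_2,\dots,\tau_G)]\,
\nabla_\theta p_\tau(\theta).
\label{eq:field}
\end{equation}
For a family of laws $M=(M_\tau)$, write $u^M$ for the game of its independent
execution. For a deterministic reward $\rho:\T\to\R$, write $u^\rho$.

\section{Exact reach of sharing}
\begin{theorem}[Fixed marginals admit every group-relative update]
\label{thm:main}
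Let $G\geq2$, and let the task $P$ have overlap $\lambda>1/2$.
\begin{enumerate}[label=(\alph*)]
\item For every $u\in\Z$ there is $c_u>0$, independent of $P$, such that $cu$
is the game of a marginally correct finite execution whenever
$0\leq c<(2\lambda-1)c_u$. Some marginally correct pure execution has the same
game on all groups of distinct trajectories.
\item For every other task $P'$ on $\T$ and every $0\leq c<2\lambda-1$, some
finite execution that is marginally correct for $P$ has game $cu^{P'}$. If $P'$
is deterministic, some pure execution does too.
\end{enumerate}
\end{theorem}
\begin{proof}
Call $u^M$ a \emph{finite block} if every $M_\tau$ has finite support, and a
\emph{pure block} if every $M_\tau$ is a point mass. Let $\C_\fin$ and
$\C_\pure$ be the closed convex hulls of the two kinds of block. Both are
bounded. Both are symmetric about zero, because $A$ is odd.

\emph{Step 1: these sets contain the games of their executions.}
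The game of a pure execution is an average of pure blocks, so it lies in
$\C_\pure$. For arbitrary $M$, replace each $M_\tau$ by the empirical law
$\widehat M_\tau$ of $N$ independent samples. Two rollouts use the same sample
with probability at most $G^2/N$. Hence $\E u^{\widehat M}\to u^M$, and
$u^M\in\C_\fin$. Averaging over the seed puts the game of every shared
execution in $\C_\fin$.

\emph{Step 2: $\C_\fin$ spans $\Z$.}
Let $\mathcal K$ be the space of functions $\kappa:\T^G\to\R$ that are
symmetric in their last $G-1$ arguments, and set
$\Sym\kappa=G^{-1}\sum_i\kappa(\tau_i,\tau_{-i})$. Identifying $u$ with $u_1$
identifies $\Z$ with the kernel of the projection $\Sym$. Thus $\Pi=I-\Sym$
maps $\mathcal K$ onto $\Z$. The tensors $x\otimes y^{\otimes(G-1)}$ with
$x,y\in(0,1)^\T$ span $\mathcal K$. Indeed, a linear functional that vanishes
on them gives a polynomial in $(x,y)$ that vanishes on an open set, so all its
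coefficients are zero. It suffices to obtain $\Pi(x\otimes y^{\otimes(G-1)})$.

Let $F:[0,1]\to[0,1]^\T$ be a continuous, coordinatewise nondecreasing path
from $0$ to $\one$. Its coordinates are atomless distribution functions. Draw
$X_i\sim F_{\tau_i}$ independently. The probability that $X_1$ is the largest
is the tensor
\[
\kappa_F=\int_0^1dF(t)\otimes F(t)^{\otimes(G-1)},
\]
and $\Sym\kappa_F=1/G$. Use the rewards $e^{LX_i}$ and let $L\to\infty$. After
division by its largest entry, the reward vector tends almost surely to a
coordinate vector. Therefore
\[
A_1\longrightarrow\frac{G}{\sqrt{G-1}}
\Bigl(\one\{X_1\text{ is largest}\}-\frac1G\Bigr).
\]
By Step 1 and bounded convergence, $\Pi\kappa_F$ lies in the span of $\C_\fin$.

For small $\delta>0$, let $F$ be the polygonal path through
$0,y,y+\delta x,\one$, and let $F'$ be the one through $0,y+\delta x,\one$. A
segment from $0$ to $z$ contributes $z^{\otimes G}/G$, which $\Pi$ annihilates.
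The last segments of the two paths coincide. Consequently
\[
\delta^{-1}\Pi(\kappa_F-\kappa_{F'})
=\Pi\int_0^1x\otimes(y+s\delta x)^{\otimes(G-1)}ds
\longrightarrow\Pi\bigl(x\otimes y^{\otimes(G-1)}\bigr)
\]
as $\delta\downarrow0$. The span is closed, so it is all of $\Z$.

\emph{Step 3: the overlap can carry any game.}
Fix either kind of execution, and let $\C$ be the corresponding set. Let
$\mathcal R\subseteq\C$ consist of the games of executions of that kind that
are marginally correct for $P$. Mixing seeds shows that $\mathcal R$ is convex.
Every family of laws has an execution of each kind: use a constant seed for a
finite one, or a common uniform quantile for a pure one. Fix an execution of
the residual laws $(P_\tau-f\,dx)/(1-\lambda)$, and call its game $v\in\C$. If
$\lambda=1$, put $v=0$. We claim that
\begin{equation}
(1-\lambda)v+\lambda\C\subseteq\overline{\mathcal R}.
\label{eq:embed}
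\end{equation}

It is enough to treat a finite convex combination $w$ of blocks. It is the game
of an execution with finitely many seeds whose rewards $y_i$ lie in a finite
set $Y$. Let $\pi_\tau$ be its marginals. For $\eta>0$ define
\[
g_\eta(z)=\min_{y\in Y}f(z+\eta y),\qquad
\lambda_\eta=\int g_\eta\leq\lambda .
\]
Continuity of translation in $L^1$ gives $\lambda_\eta\to\lambda$ as
$\eta\downarrow0$. Add to the seed an independent variable $Z$ with density
$g_\eta/\lambda_\eta$, and return
\begin{equation}
r_i=Z+\eta y_i .
\label{eq:offset}
\end{equation}
By affine invariance, this execution still has game $w$. Its marginal density
at $\tau$, multiplied by $\lambda_\eta$, is
\[
\sum_{y\in Y}\pi_\tau(y)g_\eta(x-\eta y)\leq f(x).
\]
The difference between the two sides has mass $\lambda-\lambda_\eta$ for every
$\tau$. Run \eqref{eq:offset} with probability $\lambda_\eta$, any execution of
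the normalized differences with probability $\lambda-\lambda_\eta$, and the
residual execution with probability $1-\lambda$. The mixture has marginals
exactly $P$, and its game tends to $\lambda w+(1-\lambda)v$ as
$\eta\downarrow0$. This proves \eqref{eq:embed} for pure executions.

For finite executions, fix $\eta$ and partition $\R$ into finitely many
intervals. Keep in the seed only the interval containing $Z$. In
\eqref{eq:offset}, give each rollout its own independent $Z_i$, drawn from the
law of $Z$ conditioned on that interval. The marginals do not change. Choose
partitions along which $\max_i|Z_i-Z|\to0$ in probability. If $(y_i)$ is
nonconstant, continuity gives $A(r)\to A(y)$ in probability. If it is constant,
the $r_i$ are exchangeable, so the conditional mean of $A(r)$ is $0=A(y)$. The
games therefore converge to $w$, and \eqref{eq:embed} follows in this case too.

\emph{Step 4: cancellation and exactness.}
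For $w\in\C$, symmetry and convexity give
\[
\frac{2\lambda-1}{\lambda}\,w+\frac{1-\lambda}{\lambda}\,(-v)\in\C .
\]
Substituting this point in \eqref{eq:embed} shows that
$(2\lambda-1)\C\subseteq\overline{\mathcal R}$. Take interiors in the span of
$\C$. Zero is interior to $\C$, so $c\,\C$ lies in the interior of
$(2\lambda-1)\C$ whenever $0\leq c<2\lambda-1$. A finite-dimensional convex set
has the same interior as its closure. Hence
\begin{equation}
c\,\C\subseteq\operatorname{int}\mathcal R\qquad(0\leq c<2\lambda-1).
\label{eq:interior}
\end{equation}
With Step 1, this proves (b). By Step 2, $c_uu\in\C_\fin$ for some $c_u>0$,
which proves the first assertion of (a). For the second, enlarge the seed by
one independent draw from $M_\tau(\omega)$ for each $\tau$, and return that
draw whenever $\tau$ occurs. This execution is pure, and the joint reward law
is unchanged on groups without repetitions.
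\end{proof}

In part (b), the expected update at every policy is $c$ times the update that
independent execution would give on the hidden task. The admissible range of
$c$ does not depend on the group size, the horizon, or the number of
trajectories. The restriction on repetitions in part (a) is necessary for
$G\geq3$, since pure executions of two trajectories generate only a line of
games \cite{gupta}. The same proof applies when $s_r$ is replaced by the sample
standard deviation, the range, or the mean absolute deviation.

\begin{proposition}[Both constants are optimal]
\label{prop:sharp}
Fix $G\geq2$ and $0<\lambda<1$. If $\lambda<1/2$, there are a task of overlap
$\lambda$ and a reward $\rho$ for which no marginally correct execution has
game $cu^\rho$ with $c\geq0$. If $\lambda\geq1/2$ and $c>2\lambda-1$, there are
such a task and reward for which $cu^\rho$ is unattainable.
\end{proposition}
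\begin{proof}
Take $\T=\{0,1\}$, $P_0=\Unif[0,1]$,
$P_1=\lambda\Unif[0,1]+(1-\lambda)\delta_L$, and $\rho(\tau)=1-\tau$. On the
group $(1,0,\dots,0)$ we have $u^\rho_1=-\sqrt{G-1}$. With probability
$1-\lambda$ the first reward is $L$ and the others lie in $[0,1]$. On that
event $A_1\to\sqrt{G-1}$ uniformly as $L\to\infty$. Otherwise
$A_1\geq-\sqrt{G-1}$. Thus $u_1\geq(1-2\lambda-o(1))\sqrt{G-1}$, uniformly over
all couplings. Both claims follow for large $L$.
\end{proof}

\begin{corollary}[Arbitrary learning dynamics]
\label{cor:dynamics}
Fix a task with $\lambda>1/2$.
\begin{enumerate}[label=(\alph*)]
\item For every polynomial map $X:\R^\T\to\R^\T$ of degree at most $G-2$, there
are $c>0$ and a marginally correct finite execution with
$\E[U]=c\sum_\tau X_\tau(p(\theta))\nabla_\theta p_\tau(\theta)$ for all
$\theta$.
\item Suppose $\theta\mapsto p(\theta)$ is an embedding of an open subset of
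$\R^d$. Let $Y$ be a smooth vector field on that set, $K$ a compact subset, and
$\delta>0$. For every sufficiently large $G$, there are $c>0$ and a marginally
correct finite execution with $\|c^{-1}\E[U]-Y\|_{C^1(K)}<\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Homogenize $X$ to degree $G-2$ on the simplex. Then $X_\tau(p)$ is the mean of
a kernel $\kappa(\tau;\cdot)$, symmetric in $G-2$ independent samples from $p$.
The game
\[
u_i=\frac1{G-1}\sum_{j\ne i}
\bigl[\kappa(\tau_i;\tau_{-ij})-\kappa(\tau_j;\tau_{-ij})\bigr]
\]
lies in $\Z$ and satisfies $\E[u_1\mid\tau_1=\tau]=X_\tau(p)-p\cdot X(p)$.
Since $\sum_\tau\nabla p_\tau=0$, Theorem~\ref{thm:main} and \eqref{eq:field}
give (a). For (b), let $\psi$ be a smooth left inverse of $p$ on a tubular
neighborhood of its image. The map $X=(D\psi)^\top(Y\circ\psi)$ satisfies
$(Dp)^\top X(p(\theta))=Y(\theta)$. Approximate $X$ and its first derivatives
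on $p(K)$ by a polynomial map, and apply (a).
\end{proof}

Consider a one-step softmax policy and $G\geq3$. With $X(p)=Bp$, the
natural-gradient flow of $\E[U]$ is the replicator equation
$\dot p_\tau=c\,p_\tau((Bp)_\tau-p^\top Bp)$ for an arbitrary matrix $B$. This
includes the closed orbits of rock--paper--scissors. There is also a matrix
whose replicator flow is Turing complete \cite[Theorem~1]{afp}. Every task with
that many actions and overlap above $1/2$ therefore has a marginally correct
execution whose flow simulates a universal Turing machine. The next statement
concerns ordinary sampled updates.

\begin{corollary}[Sampled training reaches any chosen action]
\label{cor:sampled}
Take a one-step softmax policy on a task with $\lambda>1/2$, and any action
$\tau^*$. There is a marginally correct finite execution with the following
property. For every $\theta_0$ and $\delta>0$, the iteration
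$\theta_{t+1}=\theta_t+\alpha_tU_t$ satisfies $p_{\tau^*}(\theta_t)\to1$ with
probability at least $1-\delta$, provided the positive deterministic steps have
$\sum_t\alpha_t=\infty$ and sufficiently small $\sum_t\alpha_t^2$.
\end{corollary}
\begin{proof}
Let $\varphi=p_{\tau^*}$. Corollary~\ref{cor:dynamics}(a) with constant $X$
gives $\E[U]=c\nabla\varphi$. The update and the first two derivatives of
$\varphi$ are bounded. Taylor's formula yields
\[
\varphi(\theta_t)=\varphi(\theta_0)
+c\sum_{s<t}\alpha_s\|\nabla\varphi(\theta_s)\|^2+N_t,\qquad
N_t=\sum_{s<t}\bigl(\alpha_s\xi_s+O(\alpha_s^2)\bigr),
\]
with bounded martingale differences $\xi_s$. The sequence $N_t$ converges
almost surely. Since $\varphi\leq1$, the nondecreasing sum converges, and hence
so does $\varphi(\theta_t)$. The limit is $0$ or $1$, because
$\|\nabla\varphi\|\geq\varphi(1-\varphi)$ and $\sum\alpha_t=\infty$. For small
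$\sum\alpha_t^2$, Doob's inequality gives $\sup_t|N_t|\leq\varphi(\theta_0)/2$
with probability at least $1-\delta$. On that event the limit is $1$.
\end{proof}

Now consider a general advantage rule $a(r_i,r_{-i})$, where $a:\R^G\to\R$ is
symmetric in its last $G-1$ arguments. We test it on tasks with finitely many
reward values, so no regularity is required.

\begin{proposition}[The rules that sharing cannot affect]
\label{prop:immune}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item On every such task, all marginally correct shared executions give the
same expected update.
\item On every such two-action task with $P_0=P_1$, they all give expected
update zero.
\item $a(r)=\phi(r_1)+b(r_2,\dots,r_G)$ for some functions $\phi$ and $b$.
\end{enumerate}
If such a rule is also invariant under positive affine changes of the rewards,
its expected update is always zero.
\end{proposition}
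\begin{proof}
Under (iii), the baseline is independent of the rollout's own trajectory, whose
score has mean zero. The remaining term depends only on $P$, which gives (i).
Comparison with independent execution gives (ii).

Assume (ii). Fix a finite set $Y\subset\R$ containing $0$, and extend $a$
multilinearly to signed measures on $Y$. Let $M$ be a law of full support on
$Y$, and let $D,D'$ have total mass zero. For a uniform sign $\omega$ and small
$t$, put
\[
M_0(\omega)=M+\omega t(D-D'/2),\qquad M_1(\omega)=M+\omega t(D+D'/2).
\]
Both marginals are $M$. At the uniform policy, the expected advantages of the
two actions differ by
\[
\E\bigl[\omega t\,a(D',M+\omega tD,\dots,M+\omega tD)\bigr]
=(G-1)t^2a(D',D,M,\dots,M)+O(t^4).
\]
This vanishes by (ii). Thus $M\mapsto a(D',M,\dots,M)$ has zero derivative
along the simplex and is constant there. A homogeneous polynomial that is
constant on the simplex is a multiple of a power of the total mass. Hence
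$a(D',r_2,\dots,r_G)$ does not depend on $r_2,\dots,r_G\in Y$. Taking
$D'=\delta_y-\delta_0$ and varying $Y$ gives (iii).

Finally, affine invariance forces
$\phi(1)-\phi(0)=\phi(2)-\phi(1)=\phi(2)-\phi(0)$, so this difference is zero.
Every increasing pair is an affine image of $(0,1)$, so $\phi$ is constant.
\end{proof}

\subsection{Stabilized denominators and binary rewards}
The conclusions of Theorem~\ref{thm:main} for finite executions remain exact
when the denominator is $s_r+\epsilon$, for all sufficiently small
$\epsilon>0$. By \eqref{eq:interior} and Step 2, the target is interior to a
full-dimensional simplex in $\Z$ whose vertices are attainable at $\epsilon=0$.
Fix an execution for each vertex. Their stabilized games lie in $\Z$ and
converge to the vertices as $\epsilon\downarrow0$, by bounded convergence. For
small $\epsilon$, a mixture of them is therefore equal to the target. The
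admissible $\epsilon$ depends on the task and the target.

Atoms cannot be counted in the overlap \eqref{eq:overlap}, because binary
rewards always produce a gradient field. Even then, the objective can be
replaced when the success probabilities are close.

\begin{proposition}[Binary rewards]
\label{prop:binary}
Let $P_\tau$ be Bernoulli with mean $q_\tau$. Under every marginally correct
shared execution, $\E[U]$ is the gradient of a polynomial in $p(\theta)$. For
$G\leq3$ it equals the independent update. For $G\geq4$ and $0<q<1$, there is
$c=c(G,q)>0$ with the following property. If $\max_\tau|q_\tau-q|\leq c$, then
for every $\rho:\T\to[-1,1]$ some marginally correct finite execution has
$\E[U]=c\,\nabla_\theta(p\cdot\rho)$.
\end{proposition}
The proof is in Appendix~\ref{app:binary}.

\section{Closed-form witnesses}
\subsection{Training against stochastic dominance}
Let $P_0=\Unif[0,1]$ and $P_1=\Unif[d,1+d]$ with $0<d<1/2$. Action $1$
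stochastically dominates action $0$, and $\lambda=1-d$. Let $p$ be the
probability of action $1$, parameterized by its logit, and put
\[
S_G(p)=\E\bigl[\sqrt{N(G-N)}/G\bigr],\qquad N\sim\operatorname{Bin}(G,p).
\]
A pure execution produces only two reward values in a group. As in
\cite{gupta}, its expected update is $S_G(p)$ times the probability that action
$1$ wins minus the probability that it loses.

Cache one result $Z\sim\Unif[0,1)$, and pay $Z$ for action $0$. A
\emph{translated} tool pays $Z+d$ for action $1$, giving $\E[U]=S_G(p)$. For
$0<\eta<1/2-d$, a \emph{rotated} tool pays the point of $[d,1+d)$ congruent to
$Z-\eta$ modulo one. Action $1$ then wins exactly when $Z<d+\eta$, so
\begin{equation}
\E[U]=-(2\lambda-1-2\eta)S_G(p).
\end{equation}
The tools have identical uncached reward laws. Under the same cache they train
in opposite directions at every $p$ and $G$ (Table~\ref{tab:witness}).

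\begin{table}[ht]
\centering
\caption{Expected updates from the formulas at $p=1/2$, $d=0.15$, and
$\eta=0.05$. Positive values favor the dominant action. Centering without
scaling gives $(1-1/G)p(1-p)d$.}
\label{tab:witness}
\begin{tabular}{rrrr}
\toprule
$G$ & Translated, normalized & Rotated, normalized & Centered, either tool\\
\midrule
2 & 0.250000 & $-0.150000$ & 0.018750\\
4 & 0.404006 & $-0.242404$ & 0.028125\\
8 & 0.463914 & $-0.278348$ & 0.032813\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A hidden preference among correct solutions}
Suppose every correct solution has reward law $\Unif[1,1+\sigma]$, for an
arbitrarily small $\sigma>0$. Let $\rho(\tau)\in\{0,1\}$ indicate any feature
of a solution. With $Z$ as above and $0<\eta<1/2$, pay
\[
r(\tau)=1+\sigma\bigl((Z+\eta\rho(\tau))\bmod1\bigr).
\]
Among correct solutions, the reward of a rollout is independent of the feature.
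Yet solutions with the feature beat those without it unless $Z\geq1-\eta$. On
groups of correct solutions the game is exactly $(1-2\eta)u^\rho$. The feature
is reinforced almost as strongly as if it were the stated reward.

\section{An audit of joint correctness}
\subsection{Audit boundary}
An auditor cannot assume that an execution layer has the seed form used above.
It may inspect the whole group, or treat rollouts differently by position. We
therefore allow any joint reward law. Call it \emph{$k$-wise correct} if, given
all trajectories, every $k$ rewards are independent and have their prescribed
laws. Marginal correctness is the case $k=1$. Define
\[
D(G,k)=\sup\ G^{-1/2}\,\|\E A(r)-\E A(r')\|_2 ,
\]
where $r$ ranges over all $k$-wise independent random vectors in $\R^G$, and
$r'$ has independent coordinates with the same marginals. Conditioning on the
trajectories and applying Cauchy--Schwarz shows that every $k$-wise correct
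execution satisfies
\begin{equation}
\bigl|\xi^\top(\E[U]-\E[U_{\mathrm{ind}}])\bigr|
\leq D(G,k)\sqrt{\xi^\top\mathcal I(\theta)\,\xi}
\qquad\text{for all }\xi .
\end{equation}
Here $U_{\mathrm{ind}}$ is the independent update and $\mathcal I$ is the
Fisher information of $p(\theta)$.

\subsection{The required order}
\begin{theorem}[Logarithmic order is necessary and sufficient]
\label{thm:audit}
There are absolute constants $C_0,c_0>0$ such that, for all $1\leq k<G$,
\[
2^{-k-1}\leq D(G,k)\leq C_0e^{-c_0k}.
\]
\end{theorem}
\begin{proof}
Write $\Delta[\phi]=\E\phi(r)-\E\phi(r')$. For the lower bound, let $b$ be
uniform on the even-weight vectors in $\{0,1\}^{k+1}$. Put $r_i=b_iL^i$ for
$i\leq k+1$, and $r_i=0$ otherwise. These rewards are $k$-wise independent, and
\[
\Delta[A]=2^{-k-1}\sum_{b\in\{0,1\}^{k+1}}(-1)^{|b|}A(r(b)).
\]
The term $b=0$ is zero. For $b\ne0$, $A(r(b))\to A(e_j)$ as $L\to\infty$, where
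$j$ is the last nonzero position and $e_j$ is a coordinate vector. For
$j\geq2$, flipping $b_1$ cancels the terms in pairs. The limit is
$-2^{-k-1}A(e_1)$, of norm $2^{-k-1}\sqrt G$.

For the upper bound we may assume $k\geq200$, since $D\leq2$. Put
$n=\lfloor k/200\rfloor$. Shift all rewards by one constant so that zero is a
median of the average of their laws. Let $v=r/\|r\|$, with $v=0$ at $r=0$, and
let $z=G^{-1/2}\sum_iv_i$. If $N_+$ and $N_-$ count the positive and negative
rewards, Cauchy--Schwarz gives $z^2\leq\max(N_+,N_-)/G$. Under either law,
$\E\binom{N_\pm}{n}\leq(G/2)^n/n!$. On the event $N_\pm>3G/4$ we have
$\binom{N_\pm}{n}\geq(2G/3)^n/n!$, because $n\leq G/12$. Therefore
\[
\Pr(z^2>3/4)\leq2(3/4)^n .
\]

Since $A\perp\one$, it suffices to test against a unit vector $w\perp\one$.
For $z^2<1$,
\[
\frac{w\cdot A(r)}{\sqrt G}=\frac{w\cdot v}{\sqrt{1-z^2}}
=\sum_{l\geq0}4^{-l}\binom{2l}{l}(w\cdot v)z^{2l}.
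\]
The coefficients lie in $(0,1]$. Retaining the terms $l<n$ changes the left
side by at most $4(3/4)^n$ when $z^2\leq3/4$, and by at most $n+1$ always. Each
retained $(w\cdot v)z^{2l}$ is a product of at most $2n\leq k/2$ unit linear
forms in $v$. Lemma~\ref{lem:monomial} in Appendix~\ref{app:independence}
bounds its discrepancy by $12\cdot16^ne^{-k/32}$. Adding the truncation errors
under both laws gives
\[
D(G,k)\leq(4n+12)(3/4)^n+12n\,16^ne^{-k/32}.
\]
Since $16^n\leq e^{k/64}$, both terms decay exponentially in $k$.
\end{proof}

The rewards in this theorem may have different laws, atoms, and infinite means,
and the normalizer need not be bounded away from zero. The lower bound shows
that no order below $G$ certifies exact equivalence. The upper bound shows that
order $O(\log(1/\delta))$ certifies equivalence to within $\delta$, for all
tasks and policies at once.

\section{Implications and limitations}
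\paragraph{Dependence is part of the reward specification.}
For a normalized learner, the conditional reward laws are an incomplete
description of an environment. Above the overlap threshold, the omitted
information can decide the whole direction of training. One can remove this
freedom by choosing a rule of the form in Proposition~\ref{prop:immune}, at the
price of affine invariance within a group. One can bound it by checking joint
laws as in Theorem~\ref{thm:audit}.

\paragraph{Physical calls.}
A pure execution uses one shared draw per group. A finite execution also uses
private randomness, and its implementation by selection makes additional calls.
Copying a nondegenerate reward within a group already violates pairwise
correctness. Theorem~\ref{thm:audit} therefore does not license within-group
reuse. It bounds the effect of dependence that a low-order audit would miss.

\paragraph{Scope of the results.}
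The constant $c_u$ in Theorem~\ref{thm:main}(a) can be very small, as can the
constant in Proposition~\ref{prop:binary}. The threshold $1/2$ is optimal over
all tasks, but particular tasks with smaller overlap may also be programmable.
Theorem~\ref{thm:audit} assumes exact $k$-wise correctness and $\epsilon=0$,
and its constants are not optimized. We analyze the on-policy reward term, with
dependence entering through the final rewards. Clipping, KL penalties, and
adaptive optimizers are not modeled, and no language model was trained. Nothing
here concerns the caching of deterministic tools.

\section{Conclusion}
When reward distributions overlap by more than one half, their marginals place
no restriction on the direction of a group-normalized update beyond symmetry
and a zero sum. A shared draw can install any reward or any group-relative game
while leaving each rollout's law unchanged. Rules that add a leave-one-out
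baseline to a fixed function of the reward are the only ones that sharing never
affects. For normalized advantages, the influence of unchecked dependence falls
exponentially with the number of rollouts checked jointly.

\appendix
\section{Limited independence and self-normalization}
\label{app:independence}
The first lemma is the argument of \cite{eglnv}, written for variables in
$[0,1]$.

\begin{lemma}[Products]
\label{lem:product}
If finitely many variables $x_i\in[0,1]$ are $d$-wise independent, with
$d\geq1$, then
$\bigl|\E\prod_i(1-x_i)-\prod_i(1-\E x_i)\bigr|\leq5e^{-d/8}$.
\end{lemma}
\begin{proof}
Let $\mu=\sum_i\E x_i$. By the Bonferroni inequalities, the error in truncating
$\prod_i(1-x_i)$ below degree $d$ is at most the $d$th elementary symmetric
polynomial. Its mean is at most $\mu^d/d!$ under both the given law and the
independent law, and the truncation has the same mean under both. If
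$\mu\leq d/8$, the discrepancy is thus at most $2(e\mu/d)^d\leq2e^{-d}$.
Otherwise choose a subfamily with total mean in $(d/8-1,d/8]$. Dropping the
other factors and applying the first case shows that both quantities lie in
$[0,e^{1-d/8}+2e^{-d}]$.
\end{proof}

\begin{lemma}[Products of self-normalized linear forms]
\label{lem:monomial}
Let $r$ be $k$-wise independent, and use the notation $v$ and $\Delta$ from the
proof of Theorem~\ref{thm:audit}. If $H$ is a product of $j$ linear forms with
unit coefficient vectors and $1\leq j\leq k/2$, then
$|\Delta[H(v)]|\leq12\cdot4^je^{-k/32}$.
\end{lemma}
\begin{proof}
Put $S=\|r\|^2$ and $m(t)=\sum_i\E[tr_i^2/(1+tr_i^2)]$. The function $m$ is
continuous and nondecreasing, with $m(0)=0$. Fix $T>0$ with $m(T)\leq k/16$,
and let $x_i=Tr_i^2/(1+Tr_i^2)$. If $\gamma$ is an independent gamma variable
of shape $j/2$ and unit scale, then
\[
H_T(r):=\frac{H(r)}{\Gamma(j/2)}\int_0^Tt^{j/2-1}e^{-tS}dt
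=H(v)\Pr(\gamma\leq TS\mid r).
\]

We first bound $\Delta[H_T]$. Expand $H(r)=\sum_{|\alpha|=j}h_\alpha r^\alpha$.
Fix $\alpha$, with support $I$, and put $S_I=\sum_{i\in I}r_i^2$. The
coordinates in $I$ have the same joint law under $r$ and $r'$. Given these
coordinates, the others are $(k-j)$-wise independent with unchanged marginals.
Lemma~\ref{lem:product}, applied to $1-e^{-tr_i^2}$ for $i\notin I$, gives
\[
|\Delta[r^\alpha e^{-tS}]|\leq5e^{-k/16}\,\E\bigl[|r^\alpha|e^{-tS_I}\bigr].
\]
For $t\leq T$ we have $e^{-tS_I}\leq e^je^{-t(S_I+j/T)}$. Also, by the
multinomial theorem and $|I|\leq j$,
\[
(S_I+j/T)^j\geq\binom j\alpha\prod_{i\in I}(r_i^2+1/T)^{\alpha_i}.
\]
Together these give
\[
\frac{|r^\alpha|}{\Gamma(j/2)}\int_0^Tt^{j/2-1}e^{-tS_I}dt
\leq\frac{e^j|r^\alpha|}{(S_I+j/T)^{j/2}}
\leq e^j\binom j\alpha^{-1/2}x^{\alpha/2}.
\]
This bound justifies exchanging the integral and the expectations. Summing over
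$\alpha$ and using Cauchy--Schwarz,
\[
|\Delta[H_T]|\leq5e^{j-k/16}
\Bigl(\sum_\alpha h_\alpha^2\Big/\binom j\alpha\Bigr)^{1/2}
\Bigl(\sum_\alpha\E x^\alpha\Bigr)^{1/2}.
\]
The first sum is at most one. Indeed, each $h_\alpha$ adds $\binom j\alpha$
entries of the tensor product of the coefficient vectors, these sets of entries
are disjoint, and that tensor has norm one. In the second sum every expectation
factors, because $j\leq k$. Since $(1-x/2)^{-1}\leq1+x$ on $[0,1]$,
\[
\sum_{|\alpha|=j}\E x^\alpha\leq2^j\prod_i\E\frac1{1-x_i/2}
\leq2^je^{m(T)}\leq2^je^{k/16}.
\]
As $e\sqrt2<4$, we obtain $|\Delta[H_T]|\leq5\cdot4^je^{-k/32}$.

If $m(t)\leq k/16$ for all $t$, let $T\to\infty$ and use bounded convergence.
Otherwise choose $T$ with $m(T)=k/16$. Markov's inequality for $e^{\gamma/2}$
gives $|H(v)-H_T(r)|\leq2^{j/2}e^{-TS/2}$. Since $e^{-Tr_i^2/2}\leq1-x_i/2$,
the mean of $e^{-TS/2}$ is at most $e^{-k/32}$ under the independent law. By
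Lemma~\ref{lem:product}, it is at most $e^{-k/32}+5e^{-k/8}$ under the given
law. The two remainders add at most $7\cdot2^{j/2}e^{-k/32}$, which proves the
claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:binary}}
\label{app:binary}
Given the seed, the rollouts are independent with some success probability
$J=J_\omega(\theta)$. Suppose $0<J<1$; otherwise both $U$ and $\nabla J$
vanish. In a mixed group with $N$ successes, $U$ is $\sqrt{N(G-N)}/G$ times the
difference between the average scores of successes and failures. These scores
have conditional means $\nabla J/J$ and $-\nabla J/(1-J)$. Hence
\[
\E[U\mid\omega]=\nabla_\theta h(J_\omega),\qquad
h'(x)=\frac{S_G(x)}{x(1-x)},
\]
which is the identity of \cite{davisrecht}. The function $h'$ is a polynomial,
symmetric about $1/2$, so averaging over $\omega$ proves the first assertion.
It is constant exactly when $\sqrt{N(G-N)}$ is proportional to $N(G-N)$ on
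$\{0,\dots,G\}$, that is, when $G\leq3$. In that case $\E[U]$ depends only on
the marginals.

For $G\geq4$, the polynomial $g(x)=h(1/2+x)-h(1/2)$ is odd and has degree
$n\geq3$. To a seed with success probabilities $1/2+z_\tau$, where
$\|z\|_\infty\leq1/2$, associate the pair $\Psi(z)=(z,\,p\mapsto g(p\cdot z))$.
It records the marginal offset and the objective, the latter modulo constants.
The pairs attained by finite executions form a convex set $\mathcal B$, which
is symmetric because $g$ is odd. Thus a linear combination of its members,
divided by the sum of the absolute coefficients, remains in $\mathcal B$. The
positive constants $c_1,c_2,c_3$ below depend only on $G$.

Let $\|\rho\|_\infty\leq1$ and $\|z\|_\infty\leq1$. Take the $(n-1)$st finite
difference of $b\mapsto\Psi(b\one+\rho/4)$ at $b=0$, with step $1/(4n)$. It
annihilates the first component, since $n-1\geq2$. In the second it leaves a
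fixed nonzero multiple of $p\cdot\rho$. Therefore
$c_1(0,p\cdot\rho)\in\mathcal B$. Next, interpolation at $n+1$ fixed points of
$[0,1/2]$ extracts the linear coefficient of $t\mapsto\Psi(tz)$. This gives
$c_2(z,g'(0)\,p\cdot z)\in\mathcal B$. Use the first construction once with $z$
to remove the term $g'(0)\,p\cdot z$, and once with $\rho$. It follows that
$c_3(z,p\cdot\rho)\in\mathcal B$ for all such $z$ and $\rho$.

Finally, let $\beta=\min(q,1-q)$ and $c=\beta c_3$. With probability $\beta$,
use this execution with $z_\tau=(q_\tau-q)/c$. Otherwise give every trajectory
the success probability $(q-\beta/2)/(1-\beta)\in[0,1]$, which contributes no
expected update. The marginals are exactly $q_\tau$, and the objective is
$c\,p\cdot\rho$ plus a constant. \qed

\end{document}
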